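# Faster than $O(1/N)$ Without Averaging: PAPC on Definable Convex-Concave Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drori, Sabach and Teboulle proved that the averaged iterates of their PAPC method have an $O(1/N)$ saddle-point gap. We show that the iterates themselves have gap $o(1/N)$ on bounded sets, provided that a saddle-point exists and the data are definable in an o-minimal structure. The method is unchanged, and its constant steps need only satisfy $\tau L_f<2$ and $\sigma\tau\|\mathcal A\|^2<4/3$. The known general estimate for the iterates is $o(1/\sqrt N)$, and we prove that it cannot be improved without definability, even with four variables. If a Hölder error bound with exponent $\alpha\in(0,1)$ also holds, as it always does for semialgebraic data, the gap is $O(N^{-1/(1-\alpha)})$. This exponent is sharp and is twice the known one. The constants depend on the problem.

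**Keywords:** Saddle-point problems, last iterate, iteration complexity, o-minimal structures.

## 1 Introduction

This paper concerns the Proximal Alternating Predictor Corrector (PAPC) method for finite-dimensional saddle-point problems made of a smooth convex term, a bilinear coupling and a nonsmooth concave term. The same iteration appears in [4, 17]. The main theorem of Drori, Sabach and Teboulle [11, Theorem 3.1] bounds the gap at the *average* of the first $N$ iterates by $O(1/N)$. That order is exact even for simple problems in two variables, see Section 4.1. We ask whether the $N$-th iterate does better.

Later work falls into three groups. The first enlarges the steps. Li and Yan [15] proved convergence for $\tau L_f<2$ and $\sigma\tau\|\mathcal A\|^2<4/3$, and Dai and Yan [7] obtained the ergodic $O(1/N)$ gap in this range.

The second group changes the algorithm. Momentum improves the dependence on the smooth term [5, 6] and gives $o(1/N)$ residuals for modified fixed-point iterations [3]. Restarts exploit Hölder growth [19]. No first-order method can improve the order $1/N$ uniformly over all problems and dimensions [18].

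The third group studies the last iterate of unmodified splitting methods. Here the general rate is $o(1/\sqrt N)$ [8, 9], and it is essentially sharp in infinite dimensions [9]. Under a Hölder error bound with exponent $\alpha$, Borwein, Li and Tam [2] bound the distance to the limit by $O(N^{-\alpha/(2(1-\alpha))})$. This gives residuals of order $N^{-1/(2(1-\alpha))}$, which is better than $1/N$ only if $\alpha>1/2$. Liu and Lourenço [16] extend that approach to o-minimal data. Linear rates need stronger regularity, see e.g. [13].

We prove the following for constant-step PAPC on problems that have a saddle-point.

- For definable data, the last iterate has gap $o(1/N)$ (Theorem 3.2). No strong convexity, strict complementarity or uniqueness is needed.
- If the error bound also holds, the gap is $O(N^{-1/(1-\alpha)})$ and the distance to the limit is $O(N^{-\alpha/(1-\alpha)})$. Both exponents are sharp. In particular, every semialgebraic problem has gap $O(N^{-1-\gamma})$ for some $\gamma>0$.
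- For general convex data, $o(1/\sqrt N)$ is sharp already in dimension four (Proposition 4.1).

To our knowledge, even $O(1/N)$ was not known for the last iterate on semialgebraic problems. Unlike the explicit bound of [11], our estimates are asymptotic statements about each fixed problem.

Definability is usually exploited through a Kurdyka–Łojasiewicz inequality for a decreasing objective [14]. PAPC is not a descent method, and its iterates may rotate around a solution. We show instead that a definable monotone map cannot sustain weakly damped rotations of arbitrarily low frequency. The argument applies to every definable averaged map (Theorem 3.1).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $\|z\|_M^2=\langle z,Mz\rangle$ for any symmetric matrix $M$, definite or not.

## 2 The Model and the Method

### 2.1 The Saddle-Point Problem

As in [11], the problem is
$$\text{(M)}\qquad \min_{u\in\mathbb R^n}\max_{v\in\mathbb R^d}\ \{K(u,v):=f(u)+\langle u,\mathcal Av\rangle-g(v)\}.$$
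Here $f$ is convex and $\nabla f$ is Lipschitz with constant $L_f>0$. For $v=(v_1,\dots,v_m)$ we have $\mathcal Av=\sum_iA_iv_i$ and $g(v)=\sum_ig_i(v_i)$, where each $g_i$ is proper, lower semicontinuous and convex.

### 2.2 The Assumptions

Throughout, the set $Z^*$ of saddle-points of $K$ is nonempty.

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^j$ with three properties. It contains the semialgebraic sets. It is closed under finite unions, complements, products and coordinate projections. Its members in $\mathbb R$ are finite unions of points and intervals. The members of the family, and the maps whose graphs are members, are called *definable*. Any set described by a first-order formula in definable objects is definable, so derivatives, suprema, conjugates and proximal maps preserve definability. See [10].

Our upper bounds use the following assumption.

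**(D)** There is an o-minimal structure in which $g$, and the restriction of $f$ to each closed ball, are definable.

It holds when $g$ is semialgebraic and $f$ is semialgebraic or real analytic. This covers least squares and logistic losses, the $\ell_1$, total variation and nuclear norms, and linear, second-order cone and semidefinite constraints. It also holds for data built from semialgebraic functions, $\exp$ and $\log$.

### 2.3 The Algorithm

Let $\tau,\sigma_1,\dots,\sigma_m>0$ and $S=\operatorname{Diag}[\sigma_1^{-1}I,\dots,\sigma_m^{-1}I]$. Put $\operatorname{prox}^g_S(x)=\operatorname{argmin}_y\{g(y)+\frac12\|y-x\|_S^2\}$.

> **PAPC.** Given $(u^0,v^0)$, compute for $k=1,2,\dots$
> $$\begin{aligned}p^k&=u^{k-1}-\tau\big(\mathcal Av^{k-1}+\nabla f(u^{k-1})\big),\\ v^k&=\operatorname{prox}^g_S\big(v^{k-1}+S^{-1}\mathcal A^Tp^k\big),\\ u^k&=u^{k-1}-\tau\big(\mathcal Av^k+\nabla f(u^{k-1})\big).\end{aligned}$$

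We require
$$\tau L_f<2,\qquad Q:=S-\tfrac34\tau\mathcal A^T\mathcal A\succ0.\tag{2.1}$$
The second condition holds if $\sigma\tau\|\mathcal A\|^2<4/3$, where $\sigma=\max_i\sigma_i$. Thus (2.1) includes all the steps allowed in [11, Theorem 3.1].

Write $z^k=(u^k,v^k)=Tz^{k-1}$ and $G=S-\tau\mathcal A^T\mathcal A$. Since $p^k=u^k+\tau\mathcal A(v^k-v^{k-1})$, the proximal step reads
$$G(v^{k-1}-v^k)+\mathcal A^Tu^k\in\partial g(v^k).\tag{2.2}$$
The fixed points of $T$ are exactly the saddle-points of $K$. Under (D), $T$ is definable on each closed ball.

## 3 Convergence Rates for the Last Iterate

We use three standard facts, all found in [10].

**Fact 1 - Definable choice:** From a definable family of nonempty sets one can select a point of each set, as a definable function of the parameter.

**Fact 2 - Uniform monotonicity:** Let $y(t,\pi)$ be a definable real function on a subset of $\mathbb R\times\mathbb R^j$. There is $n_0$ with the following property. For each $\pi$, the $t$-axis can be cut at no more than $n_0$ points so that, on each remaining open interval, $y(\cdot,\pi)$ is either undefined throughout, or $C^2$ and monotone. In particular, a definable function on a half-line has a limit in $[-\infty,\infty]$.

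**Fact 3 - Łojasiewicz inequality:** Let $\varphi,\psi$ be continuous subanalytic functions on a closed ball, and suppose that $\varphi$ vanishes wherever $\psi$ does. Then $|\varphi|\le c|\psi|^\alpha$ for some $c>0$ and $\alpha\in(0,1)$.

The first lemma is a two-point version of the estimate of Li and Yan [15]. Put $P=S-\frac\tau2\mathcal A^T\mathcal A\succ0$ and $|(u,v)|^2=\tau^{-1}\|u\|^2+\|v\|_P^2$.

**Lemma 3.1.** *Under (2.1) there is $\nu>0$ such that, with $R=I-T$,*
$$|Tz-Tz'|^2+\nu|Rz-Rz'|^2\le|z-z'|^2\qquad\text{for all }z,z'.\tag{3.1}$$

*Proof.* Let $(x,y)=z-z'$, $(x_+,y_+)=Tz-Tz'$ and $e=\nabla f(u)-\nabla f(u')$. Then $x_++\tau\mathcal Ay_+=x-\tau e$. By (2.2) and the monotonicity of $\partial g$,
$$\begin{aligned}0&\le2\langle G(y-y_+),y_+\rangle+2\langle x_+,\mathcal Ay_+\rangle\\&=\|y\|_G^2-\|y_+\|_G^2-\|y-y_+\|_G^2+\tau^{-1}\big(\|x-\tau e\|^2-\|x_+\|^2\big)-\tau\|\mathcal Ay_+\|^2.\end{aligned}$$
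Using $\langle e,x\rangle\ge\|e\|^2/L_f$, the identity $P=G+\frac\tau2\mathcal A^T\mathcal A$ and the parallelogram law, we get
$$|z-z'|^2-|Tz-Tz'|^2\ge\Big(\frac2{L_f}-\tau\Big)\|e\|^2+\frac\tau4\|\mathcal A(y+y_+)\|^2+\|y-y_+\|_Q^2.$$
Since $x-x_+=\tau e+\frac\tau2\mathcal A(y+y_+)-\frac\tau2\mathcal A(y-y_+)$, the right side dominates a positive multiple of $|(x-x_+,y-y_+)|^2$. □

From here through Theorem 3.1, $T$ is *any* map satisfying (3.1), that is, an averaged map, on a Euclidean space of dimension $\ell$. The norm is $|\cdot|$ and $\langle\cdot,\cdot\rangle$ is its inner product. We assume that $T$ has a fixed point and put
$$z^k=T^kz^0,\qquad r^k=Rz^k=z^k-z^{k+1},\qquad\rho_k=|r^k|.$$
The sequence $\rho_k$ is nonincreasing, and so is the distance from $z^k$ to any fixed point. Moreover, $z^k$ converges to a fixed point $z^*$ [1, Chapter 5]. We translate so that $z^*=0$, and assume that $T$ is definable on a ball $|z|\le D_0$ with $0<D_0\le1$.

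Define $\Delta(x,y)=\langle Rx-Ry,x-y\rangle$. We have $2\Delta(x,y)=|x-y|^2-|Tx-Ty|^2+|Rx-Ry|^2$. With $c_0=(1+1/\nu)/2$, it follows that
$$\tfrac12|Rx-Ry|^2\le\Delta(x,y)\le c_0\big(|x-y|^2-|Tx-Ty|^2\big).\tag{3.2}$$

Rotation will be detected on quadruples $x=(x_1,\dots,x_4)$. With $r_i=Rx_i$, put
$$X(x)=\langle r_1-r_2,x_3-x_4\rangle,\qquad W(x)=\sum_{i<j}\Delta(x_i,x_j).$$
For $t\ge1$ and $0<\rho\le D\le D_0$, call $x$ a *$(t,\rho,D)$-quadruple* if
$$|x_i|\le D,\qquad|r_i|\le\rho,\qquad|x_i-x_j|\le t\rho\qquad\text{for all }i,j.$$
Fix $\varepsilon\in(0,1)$, and call such a quadruple *twisted* if $|X(x)|\ge\varepsilon t\rho^2$. A twisted quadruple has $W(x)>0$ by (3.2). Since $|X(x)|\le4\rho D$, it can exist only if
$$t\rho\le4D/\varepsilon.\tag{3.3}$$

The next lemma shows that a twisted quadruple cannot have very small $W$ if it can be deformed so that its time scale $t$ changes.

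**Lemma 3.2.** *Let $x_i(s)$ and $r_i(s)=Rx_i(s)$ be $C^2$ on $[s_0-1,s_0+1]$. Let $x(s_0)$ be a twisted $(t,\rho,D)$-quadruple, and put $a=t\rho$. Suppose that for some $M\ge1$, $\eta\ge0$ and $q\in[0,M]$:*

*(a) on the whole interval, $|r_i|,|r_i'|,|r_i''|\le M\rho$ and $|x_i'|,|x_i''|\le\eta$;*

*(b) at $s_0$,*
$$|(r_1-r_2)'+q(r_1-r_2)|\le\frac{\varepsilon\rho}4,\qquad|(x_1-x_2)'-(1-q)(x_1-x_2)|\le\frac{\varepsilon a}8.$$

*Then $t^2\rho^3/W(x(s_0))\le800M^2\varepsilon^{-2}(a+\eta)$.*

*Proof.* Quantities without an argument are evaluated at $s_0$. The function $\varphi_{ij}(s)=\Delta(x_i(s),x_j(s_0))$ is nonnegative, and $\varphi_{ij}(s_0)\le W$. By (a), its second derivative is bounded in absolute value by $B:=5M\rho(a+\eta)$. Taylor's formula at $s_0\pm\theta$ gives
$$|\varphi_{ij}'|\le W/\theta+B\theta/2,\qquad0<\theta\le1.$$
Now $\varphi_{ij}'=\langle r_i',x_i-x_j\rangle+\langle x_i',r_i-r_j\rangle$, and hence
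$$\varphi_{14}'-\varphi_{13}'-\varphi_{24}'+\varphi_{23}'=\langle(r_1-r_2)',x_3-x_4\rangle+\langle(x_1-x_2)',r_3-r_4\rangle.$$
Put $Y=\langle x_1-x_2,r_3-r_4\rangle$. By (b), the right side differs by at most $\varepsilon\rho a/2$ from
$$-qX+(1-q)Y=(1-q)(X+Y)-X.$$
Expanding the inner products gives $X+Y=\varphi_{14}+\varphi_{23}-\varphi_{13}-\varphi_{24}$, so $|X+Y|\le W$. Therefore
$$\varepsilon\rho a\le|X|\le MW+4W/\theta+2B\theta+\varepsilon\rho a/2.$$
Take $\theta=\varepsilon\rho a/(8B)\le1$. Then $\varepsilon\rho a/4\le5MW/\theta$, that is, $\rho^2a^2\le160MBW/\varepsilon^2$. Substituting the value of $B$ gives the claim. □

Let $\Lambda(t,\rho,D)$ be the supremum of $t^2\rho^3/W(x)$ over all twisted $(t,\rho,D)$-quadruples, with $\Lambda=0$ if there are none. Every $(t,\rho,D)$-quadruple has $|X|\le2t\rho^2$. When $\Lambda$ is finite, every such quadruple, twisted or not, therefore satisfies
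$$|X(x)|\le\varepsilon t\rho^2+\frac{2\Lambda(t,\rho,D)}{t\rho}\,W(x).\tag{3.4}$$
Definability supplies the deformations required by Lemma 3.2.

**Lemma 3.3.** *Given $\varepsilon\in(0,1)$ and an integer $b\ge1$, there are $t_0$ and $C$ such that, for all $0<\rho\le D\le D_0$,*
$$\sum_t\Lambda(t,\rho,D)\le CD.$$
*The sum runs over the powers of two with $t\ge t_0$ and $t^{-b}\le\rho$.*

*Proof.* Functions of $t$ are also regarded as functions of $s=\log t$. A prime denotes $d/ds=t\,d/dt$, an operation that preserves definability in $t$.

*Step 1: a single scale.* Let $M=(b^2+1)e^{b+1}$ and $C_1=800M^2\varepsilon^{-2}(4/\varepsilon+M)$. We claim that, for some $t_0$,
$$\Lambda(t,\rho,D)\le C_1D\qquad\text{whenever }t\ge t_0,\quad t^{-b}\le\rho\le D\le D_0.\tag{3.5}$$
Otherwise, the definable set of $t$ at which this fails for some $\rho,D$ is unbounded, so it contains a half-line. On that half-line, Fact 1 gives definable $\rho(t)$, $D(t)$ and twisted quadruples $x(t)$ with $t^2\rho^3/W>C_1D$. By Fact 2, these functions and the $r_i(t)$ are eventually $C^2$.

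If $y$ is bounded and definable, then $y'$ has a limit, and that limit must be $0$. Likewise $y''\to0$. The function $\rho'/\rho$ also has a limit. Since $-bs\le\log\rho\le0$, this limit is $-q$ for some $q\in[0,b]$. Consequently $(\rho'/\rho)'\to0$ and $\rho''/\rho\to q^2$.

Apply these remarks to the bounded functions $r_i/\rho$ and $(x_1-x_2)/(t\rho)$. We obtain
$$r_i'=-qr_i+o(\rho),\qquad r_i''=q^2r_i+o(\rho),\qquad(x_1-x_2)'=(1-q)(x_1-x_2)+o(t\rho).$$
The same argument for $D$ and $x_i/D$ gives $|x_i'|,|x_i''|\le(b^2+1)D$ eventually. For large $s_0$, the values of $\rho$ and $D$ on $[s_0-1,s_0+1]$ are at most $e^{b+1}$ times their values at $s_0$. Thus Lemma 3.2 applies with $\eta=MD$. Together with (3.3), it gives $t^2\rho^3/W\le C_1D$, a contradiction.

*Step 2: summing the scales.* On the set of $(t,\rho,D)$ in (3.5) with $\Lambda>0$, use Fact 1 to select a twisted quadruple with $t^2\rho^3/W\ge\Lambda/2$. Let $y$ range over the $9\ell$ coordinates, in an orthonormal basis, of
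$$x_i/D,\qquad r_i/\rho,\qquad(x_1-x_2)/(t\rho).$$
Each $y$ is definable and $|y|\le1$. Apply Fact 2 to all the functions $y,y',y''$, with parameter $(\rho,D)$. There is then an $n_0$, independent of $(\rho,D)$, such that at most $n_0$ cuts of the $s$-axis make every $y$ either undefined, or $C^2$ with $y,y',y''$ monotone, on each piece.

Fix $(\rho,D)$ and put $\lambda=16\sqrt\ell/\varepsilon$. At most $n_0(1+2\lambda/\log2)$ powers of two have their logarithm within distance $\lambda$ of a cut. By (3.5), each contributes at most $C_1D$ to the sum.

Consider any other term with $\Lambda>0$, and let $s_0=\log t$. On its piece, $|y'|$ and $|y''|$ are monotone. Hence $\lambda|y'(s_0)|\le|y(s_0+\lambda)-y(s_0-\lambda)|\le2$, which gives condition (b) of Lemma 3.2 with $q=0$. For $|s-s_0|\le1$ we have, in the same way,
$$|y'(s)|\le|y(s+1)-y(s-1)|,\qquad|y''(s)|\le|y'(s+1)-y'(s-1)|\le|y(s+2)-y(s-2)|.$$
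Thus condition (a) holds with $M=2\sqrt\ell$ and
$$\eta(s_0)=D\sum_y|y(s_0+3)-y(s_0-3)|.$$
Lemma 3.2 now gives $\Lambda\le6400\,\ell\varepsilon^{-2}(t\rho+\eta(s_0))$.

By (3.3), the numbers $t\rho$ sum to at most $8D/\varepsilon$. Each $y$ has variation at most $2$ on each piece, and no point lies in more than nine of the windows $[s_0-3,s_0+3]$. So the numbers $\eta(s_0)$ sum to at most $162\,\ell(n_0+1)D$. □

We also need a quantitative form of a classical observation: a nonconstant continuous curve with orthogonal increments, or crinkled arc [12], cannot lie in a finite-dimensional space.

**Lemma 3.4.** *Let $\mu>0$ and let $y_0,\dots,y_J$ lie in the unit ball. Suppose that $|y_{j+1}-y_j|\le\mu$ for all $j<J$, and $|\langle y_i-y_0,y_j\rangle|\le\mu$ for all $i\le j$. Then $|y_J-y_0|^2\le(\ell+1)(4\ell+9)\mu$.*

*Proof.* Put $a_j=|y_j-y_0|^2$. For $i\le i'\le j\le j'$, the hypotheses give
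$$a_{j+1}-a_j\le4\mu,\qquad a_j-a_i\le|y_j-y_i|^2+4\mu,\qquad|\langle y_{i'}-y_i,y_{j'}-y_j\rangle|\le4\mu.$$
Suppose the claim fails. For $i=0,\dots,\ell+1$, let $j_i$ be the first index with $a_{j_i}\ge i(4\ell+9)\mu$. The $\ell+1$ vectors $y_{j_i}-y_{j_{i-1}}$ have squared norms at least $(4\ell+1)\mu$. Their pairwise inner products are at most $4\mu$ in absolute value. Their Gram matrix is therefore strictly diagonally dominant, so they are linearly independent. This is impossible in dimension $\ell$. □

We can now prove the key recursion.

**Lemma 3.5.** *Given $\kappa\in(0,1)$ and an integer $b\ge1$, there is $C$ such that, for all large $N$,*
$$\rho_{2N}\le\kappa\rho_N+\frac{C|z^N-z^*|}N+N^{-b}.\tag{3.6}$$

*Proof.* Choose an integer $j_0\ge1$ so large that $\delta=2^{-j_0}$ and $\mu=(8+2j_0)\delta$ satisfy $(\ell+1)(4\ell+9)\mu\le\kappa^2$. We use Lemma 3.3 with $\varepsilon=\delta^2$ and exponent $4b$.

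Put $\rho=\rho_N$ and $D=2|z^N|$, so that $\rho\le D$. Take $N$ so large that $D\le D_0$ and $N^{1/4}\ge t_0$. We may assume $\rho\ge N^{-b}$, since otherwise (3.6) is immediate. Write $\Delta_{k,l}=\Delta(z^k,z^l)$. Telescoping (3.2) gives, for every integer $h\ge0$,
$$\sum_{k\ge N}\Delta_{k,k+h}\le c_0|z^N-z^{N+h}|^2\le c_0h^2\rho^2.\tag{3.7}$$

*Step 1: turning at one scale.* For $k\ge N$ and $h$ a power of two, define
$$\bar r_h(k)=\frac{z^k-z^{k+h}}h=\frac1h\sum_{j=0}^{h-1}r^{k+j},\qquad w_h(k)=\bar r_h(k)-\bar r_h(k+h).$$
We claim that $|w_h(k)|^2\le4\delta^2\rho^2+E_h(k)$, where $E_h(k)\ge0$ and
$$\sum_{k\ge N}E_h(k)\le\begin{cases}2c_0h^2\rho^2,&h<N^{1/4},\\48c_0\rho\,\Lambda(2h,\rho,D),&h\ge N^{1/4}.\end{cases}\tag{3.8}$$
In the first case, take $E_h(k)=\frac2h\sum_{j<h}\Delta_{k+j,k+h+j}$ and use the convexity of $|\cdot|^2$, (3.2) and (3.7).

In the second case, multiply the two expressions for $w_h(k)$ to get
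$$|w_h(k)|^2=\frac1{h^2}\sum_{j=0}^{h-1}\Big[X\big(z^{k+j},z^{k+h+j},z^k,z^{k+h}\big)-X\big(z^{k+j},z^{k+h+j},z^{k+h},z^{k+2h}\big)\Big].$$
Each of these $2h$ quadruples is a $(2h,\rho,D)$-quadruple. By (3.4), we may take $E_h(k)$ to be $\Lambda(2h,\rho,D)/(h^3\rho)$ times the sum of their values of $W$. By (3.7), each of these values sums over $k\ge N$ to at most $24c_0h^2\rho^2$. This proves (3.8).

*Step 2: a time that is good for all scales.* Let $H=2^J\le N/2$. For $N+H\le k\le2N$, put
$$\Xi(k)=\sum_{h\in\{1,2,4,\dots,H\}}\Big[E_h(k)+E_h(k-h)+\frac{\Delta_{k,k+h}+\Delta_{k-h,k}}h\Big].$$
For $h\ge N^{1/4}$ we have $2h\ge t_0$ and $(2h)^{-4b}\le\rho$. So (3.7), (3.8) and Lemma 3.3 give
$$\sum_k\Xi(k)\le C_2\big(D\rho+(H+\sqrt N)\rho^2\big),$$
with $C_2\ge1$ independent of $N$ and $H$.

Put $\theta=\delta^2/(6C_2)$, take $N\ge\theta^{-2}$, and choose $H$ with $\theta N/2<H\le\theta N$. If $D>\theta N\rho$, then $\rho_{2N}\le\rho<D/(\theta N)$ and (3.6) holds. Otherwise the last sum is at most $\delta^2\rho^2N/2$. It has at least $N/2$ terms, so some $k$ satisfies $\Xi(k)\le\delta^2\rho^2$. Fix this $k$. For every power of two $h\le H$,
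$$|w_h(k)|,\ |w_h(k-h)|\le3\delta\rho,\qquad\Delta_{k,k+h},\ \Delta_{k-h,k}\le\delta h\rho^2.\tag{3.9}$$

*Step 3: comparing the scales.* For $j\ge0$ we have $|z^{k+j}-z^k|\le j\rho$, and therefore
$$\begin{aligned}0\le\Delta_{k+j,k+h}&\le h\langle r^{k+j}-r^k,\bar r_h(k)\rangle+\Delta_{k,k+h}+2j\rho^2,\\0\le\Delta_{k+j,k-h}&\le-h\langle r^{k+j}-r^k,\bar r_h(k-h)\rangle+\Delta_{k-h,k}+2j\rho^2.\end{aligned}$$
Since $\bar r_h(k-h)=\bar r_h(k)+w_h(k-h)$, these inequalities and (3.9) imply
$$|\langle r^{k+j}-r^k,\bar r_h(k)\rangle|\le(7\delta+2j/h)\rho^2.$$
Put $y_i=\bar r_{2^i}(k)/\rho$ for $0\le i\le J$. These vectors lie in the unit ball, and $y_0=r^k/\rho$. Take $h=2^l$ and average over $0\le j<2^i$. This gives
$$|\langle y_i-y_0,y_l\rangle|\le7\delta+2^{i-l}.$$
Moreover, $\bar r_h(k)-\bar r_{2h}(k)=w_h(k)/2$, so $|y_{i+1}-y_i|\le2\delta$.

If $i\le l-j_0$ or $i=0$, then $|\langle y_i-y_0,y_l\rangle|\le8\delta$. For any other $i\le l$, replacing $i$ by $\max\{l-j_0,0\}$ changes $y_i$ by at most $2j_0\delta$. Hence the hypotheses of Lemma 3.4 hold, and $|y_J-y_0|\le\kappa$. We conclude that
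$$\rho_{2N}\le|r^k|\le\kappa\rho+\frac{|z^k-z^{k+H}|}H\le\kappa\rho+\frac{2D}{\theta N}.\qquad\square$$

The faster of our two rates uses the Hölder error bound
$$\operatorname{dist}(z,\operatorname{Fix}T)\le c\,|z-Tz|^\alpha\quad\text{for all }z\text{ near }z^*,\tag{EB}$$
where $c>0$ and $\alpha\in(0,1)$.

**Theorem 3.1.** *Let $T$ be a map of a finite-dimensional Euclidean space that satisfies (3.1) and has a fixed point. Suppose that $T$ is definable on a ball around $z^*=\lim_kT^kz^0$. Then $\rho_N=o(1/N)$. If (EB) also holds, then*
$$\rho_N=O\big(N^{-1/(1-\alpha)}\big),\qquad|z^N-z^*|=O\big(N^{-\alpha/(1-\alpha)}\big),\qquad\sum_k|z^{k+1}-z^k|<\infty.$$

*Proof.* Use (3.6) with $\kappa=1/4$ and $b=2$. The numbers $a_N=N\rho_N$ satisfy $a_{2N}\le a_N/2+o(1)$, so they tend to zero along the powers of two. Since $\rho_N$ is nonincreasing, $a_N\to0$.

Now assume (EB). If $\tilde z$ is a fixed point nearest to $z^N$, then $|z^*-\tilde z|\le|z^N-\tilde z|$. Hence $|z^N-z^*|\le2c\rho_N^\alpha$ for large $N$. Put $\beta=1/(1-\alpha)$, and use (3.6) with $\kappa=2^{-\beta-2}$ and $b\ge\beta$. Young's inequality gives
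$$2cC\rho_N^\alpha/N\le\kappa\rho_N+C'N^{-\beta}.$$
So the numbers $a_N=N^\beta\rho_N$ satisfy $a_{2N}\le a_N/2+O(1)$. They are bounded along the powers of two, and hence for all $N$. The distance estimate follows from $|z^N-z^*|\le2c\rho_N^\alpha$, and summability follows from $\beta>1$. □

We return to PAPC and to the standard inner products.

**Theorem 3.2.** *Suppose that (M) has a saddle-point and satisfies (D). Let $z^k=(u^k,v^k)$ be generated by PAPC, from any starting point, with steps satisfying (2.1). Then $z^k$ converges to a saddle-point $z^*$, and there are numbers $e_N\ge0$ such that*
$$K(u^N,v)-K(u,v^N)\le e_N\,\|(u,v)-z^N\|\qquad\text{for all }u\in\mathbb R^n,\ v\in\mathbb R^d,\tag{3.10}$$
*with the following properties.*

*(i) $e_N=o(1/N)$.*

*(ii) Under (EB), $e_N=O(N^{-1/(1-\alpha)})$ and $\|z^N-z^*\|=O(N^{-\alpha/(1-\alpha)})$, and the sequence $z^k$ has finite length.*

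*(iii) If $g$ is semialgebraic and $f$ is semialgebraic or real analytic, then (EB) holds for some $\alpha\in(0,1)$. Thus $e_N=O(N^{-1-\gamma})$ for some $\gamma>0$.*

*Proof.* The last step of PAPC and (2.2) give
$$\begin{aligned}\xi^N&:=\tau^{-1}(u^{N-1}-u^N)+\nabla f(u^N)-\nabla f(u^{N-1})=\nabla_uK(u^N,v^N),\\\zeta^N&:=G(v^{N-1}-v^N)\in\partial_v(-K)(u^N,v^N).\end{aligned}$$
Adding the two subgradient inequalities yields
$$K(u^N,v)-K(u,v^N)\le\langle\xi^N,u^N-u\rangle+\langle\zeta^N,v^N-v\rangle.$$
So (3.10) holds with $e_N=\|(\xi^N,\zeta^N)\|=O(\rho_{N-1})$. Lemma 3.1 and Theorem 3.1 now give (i) and (ii).

In case (iii), the functions $\operatorname{dist}(z,Z^*)$ and $|z-Tz|$ are continuous and subanalytic on a closed ball around $z^*$. They have the same zeros, so Fact 3 gives (EB). □

For a bounded set $\mathcal B$ containing a saddle-point, put
$$\operatorname{Gap}_{\mathcal B}(\hat u,\hat v)=\sup_{(u,v)\in\mathcal B}\{K(\hat u,v)-K(u,\hat v)\}.$$
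Since the iterates are bounded, (3.10) gives the following efficiency estimate. The corresponding estimate for the averages in [11, Corollary 3.1] is $O(1/\varepsilon)$.

**Corollary 3.1.** *Under the assumptions of Theorem 3.2, $\operatorname{Gap}_{\mathcal B}(z^N)\le\varepsilon$ for all $N\ge N(\varepsilon)$, where $N(\varepsilon)=o(1/\varepsilon)$ as $\varepsilon\to0$. Under (EB), one can take $N(\varepsilon)=O(\varepsilon^{-(1-\alpha)})$.*

## 4 Sharpness of the Estimates

Both examples have $f=0$, $n=m=1$ and $\tau=\sigma=\|\mathcal A\|=1$. They therefore satisfy the step conditions of [11, Theorem 3.1].

### 4.1 The Exponents Are Exact

Let $d=1$, $\mathcal A=1$ and $g(v)=|v|^{1+\alpha}/(1+\alpha)$. This function is definable, and it is semialgebraic for rational $\alpha$. With $\pi=\operatorname{prox}^g_1(u)$, we have $T(u,v)=(u-\pi,\pi)$ and $|u|=|\pi|+|\pi|^\alpha$. Hence (EB) holds at the unique saddle-point $(0,0)$.

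For $u^0>0$, the iterates satisfy $v^k=(u^k)^{1/\alpha}=u^{k-1}-u^k$. The successive differences of $(u^k)^{1-1/\alpha}$ therefore tend to $1/\alpha-1$. It follows that
$$u^N\asymp N^{-\alpha/(1-\alpha)},\qquad K(u^N,0)-K(-1,v^N)\ge v^N\asymp N^{-1/(1-\alpha)}.$$
Both exponents in Theorem 3.2(ii) are thus attained. At the same test point, the gap of the averages is at least $\bar v^N=(u^0-u^N)/N$, so averaging slows the rate to exactly $1/N$.

### 4.2 Definability Cannot Be Dropped

Without (D), inequality (3.1) still gives $\sum_k\rho_k^2<\infty$, and hence the known gap estimate $o(1/\sqrt N)$. Nothing better holds in general.

**Proposition 4.1.** *Let $\delta_N\to0$ be any positive sequence, and let $\mathcal Av=v_1$ be the first coordinate of $v\in\mathbb R^3$. There are a convex Lipschitz function $g$ and a starting point such that PAPC converges to a saddle-point $(0,v^*)$ and*
$$\max_{|u|\le1}\big\{K(u^N,v^*)-K(u,v^N)\big\}\ge\frac{\delta_N}{\sqrt N}\qquad\text{for infinitely many }N.$$

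*Proof.* Here PAPC reads $v^k=\operatorname{prox}^g_1(u^{k-1},v_2^{k-1},v_3^{k-1})$ and $u^k=u^{k-1}-v_1^k$. Given real sequences $u_k,y_k,h_k$, put $v^0=(0,y_0,h_0)$ and, for $k\ge1$,
$$v^k=(u_{k-1}-u_k,\ y_k,\ h_k),\qquad w^k=(u_k,\ y_{k-1}-y_k,\ h_{k-1}-h_k).$$
Then $(u_k,v^k)$ is a PAPC sequence if and only if $w^k\in\partial g(v^k)$ for all $k\ge1$. We construct the sequences first and $g$ afterwards.

*Stages.* Let $q_0=128$. Given $q_{j-1}$, put $a_j=q_{j-1}^{-9}$. Then choose an integer $q_j\ge2q_{j-1}$ such that $\delta_N\le a_j/6$ for all $N\ge q_j^2$. Split the indices $k\ge1$ into consecutive stages $j=1,2,\dots$ of lengths $q_j^3$.

*Rotation.* Start from $u_0=y_0=0$. If stage $j$ begins after the index $k_0$, put $c_j=y_{k_0}+a_j$. During this stage write $\zeta_k=u_k+\mathrm i(y_k-c_j)$, and define the sequences by $\zeta_k=\zeta_{k-1}/(1-\mathrm i/q_j)$. Equivalently,
$$u_{k-1}-u_k=(y_k-c_j)/q_j,\qquad y_{k-1}-y_k=-u_k/q_j.$$
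By induction, $a_j\le|\zeta_{k_0}|\le2a_j$, and at the end of the stage $|\zeta_k|\le2a_j2^{-q_j/2}\le a_{j+1}$. In particular, $|c_{j+1}-c_j|\le2a_{j+1}$.

The affine function $\chi_j(v)=v_1-(v_2-c_j)/q_j$ vanishes at every $v^l$ of stage $j$. Now let $k$ lie in stage $j$ and $l$ in a stage $j'\ne j$, and put $i=\min\{j,j'\}$. Then
$$|u_k\chi_j(v^l)|\le2a_j(4a_{j'}+4a_{i+1})\le16a_ia_{i+1}\le q_i^{-8}/8.\tag{4.1}$$

*Drift.* Let $\gamma_k=q_{j-1}^{-4}/2$ at the first index of stage $j$, and $\gamma_k=q_j^{-4}$ at its other indices. This sequence is nonincreasing and summable. Put $h_k=\sum_{l>k}\gamma_l$. Let $\psi$ be a convex function on $[0,h_1]$ whose derivative equals $\gamma_k$ at $h_k$ and is affine on each $[h_{k+1},h_k]$. Let $\lambda_k$ be its tangent line at $h_k$.

Between the last point of stage $i$ and the first point of stage $i+1$, the derivative $\psi'$ changes by $q_i^{-4}/2$ over an interval of length $q_i^{-4}/2$. For $k,l,i$ as in (4.1), this gives
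$$\psi(h_l)-\lambda_k(h_l)=\int_{h_k}^{h_l}(\psi'(h)-\gamma_k)\,dh\ge q_i^{-8}/8.\tag{4.2}$$

*The function.* Let $j(k)$ be the stage of $k$, and define
$$g(v)=\sup_{k\ge1}\big\{\lambda_k(v_3)+u_k\chi_{j(k)}(v)\big\}.$$
The affine pieces have bounded coefficients, so $g$ is finite, convex and Lipschitz. The $k$-th piece has gradient $w^k$. At $v^l$, the $l$-th piece equals $\psi(h_l)$. No piece of the same stage is larger there, by the convexity of $\psi$. No piece of another stage is larger, by (4.1) and (4.2). Hence $w^l\in\partial g(v^l)$, as required.

We have $w^k\to0$ and $v^k\to v^*=(0,\lim_jc_j,0)$. So $v^*$ minimizes $g$, and $(0,v^*)$ is a saddle-point. For $N$ in stage $j$, the maximum in the statement equals
$$g(v^N)-g(v^*)+|v_1^N|\ge|\operatorname{Im}\zeta_N|/q_j.$$
Between steps $q_j^2$ and $2q_j^2$ of that stage, $|\zeta_N|\ge a_j/e$, and the argument of $\zeta_N$ advances by $\arctan(1/q_j)$ at each step. So $|\operatorname{Im}\zeta_N|\ge|\zeta_N|/2$ at one of these steps. There $N\ge q_j^2$, and the maximum is at least $a_j/(6q_j)\ge\delta_N/\sqrt N$. □

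## 5 Composite Minimization Without Averaging

We apply Theorem 3.2 to two models from [11, Section 4]. In both, the steps satisfy (2.1).

### 5.1 Finite Sums of Composite Functions

Let $\Phi(u)=f(u)+\sum_iH_i(B_iu)$, where each $H_i$ is finite and convex, and suppose that $\Phi$ has a minimizer. This is (M) with $g_i=H_i^*$ and $A_i=B_i^T$, and a saddle-point exists by the subdifferential sum rule.

In (3.10), take $u=u^*$ and $v_i\in\partial H_i(B_iu^N)$. These subgradients are bounded, $K(u^N,v)=\Phi(u^N)$, and $K(u^*,v^N)\le\Phi(u^*)$. Under (D) we obtain
$$\Phi(u^N)-\min\Phi=O(e_N)=o(1/N).$$

### 5.2 Linearly Constrained Problems

Consider $\min\{\sum_ig_i(v_i):\mathcal Av=b\}$ with $g$ definable. Suppose that there is a solution with a Lagrange multiplier. This is (M) with $f(u)=-\langle u,b\rangle$.

Here $\mathcal Av^N-b=\xi^N$. Taking $(u,v)=(0,v^*)$ in (3.10) bounds $g(v^N)-g(v^*)$ above by $O(e_N)$. The saddle-point inequality bounds it below by $\langle u^*,\xi^N\rangle$. Therefore
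$$\|\mathcal Av^N-b\|+|g(v^N)-g(v^*)|=O(e_N)=o(1/N).$$
For semialgebraic $g$, both errors are $O(N^{-1-\gamma})$, with $\gamma>0$ depending on the problem. This applies to every semidefinite program that has a primal-dual optimal pair with zero duality gap, however degenerate it is.
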